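# A SHORT PROOF OF DYKSTRA'S CONVERGENCE THEOREM FOR ITERATED *I*-PROJECTIONS

Claude

*Autonomous unpublished manuscript*

Dykstra (1985) gave a cyclic procedure for computing the $I$-projection onto an intersection of closed, convex sets of distributions on a finite space. He showed that it converges correctly if the intersection contains a distribution of finite divergence and the iterates obey a certain limiting condition. We prove this theorem, under the same hypotheses, from one observation: each step lowers a certain function by an amount which does not depend on its argument.

We also show, by an example with two sets on eight points, that the limiting condition cannot be omitted.

*Key words and phrases.* $I$-divergence, $I$-projections, Dykstra's algorithm, convex sets, duality gap.

**1. Introduction.** Let $\mathscr X$ be a finite set. For a probability distribution (PD) $p$ and a nonzero finite measure $s$ on $\mathscr X$, write $p\ll s$ if $p$ vanishes wherever $s$ does. The $I$-divergence is

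$$I(p\|s)=\sum_{k:\,p(k)>0}p(k)\ln\frac{p(k)}{s(k)}\tag{1.1}$$

if $p\ll s$, and is infinite otherwise. Operations on vectors are pointwise, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. In an inner product we omit terms whose first factor is zero. For PDs $p$ and $q$, the inequality $\ln x\le x-1$ at $x=\sqrt{q/p}$ gives

$$I(p\|q)\ \ge\ 2-2\langle\sqrt p,\sqrt q\rangle\ =\ \|\sqrt p-\sqrt q\|^2\ \ge\ \tfrac14\|p-q\|^2.\tag{1.2}$$

If a closed, convex set $\mathscr C$ of PDs has a member $v\ll s$, then by compactness and strict convexity $I(\cdot\|s)$ has a unique minimizer in $\mathscr C$. This is the $I$-projection of $s$ onto $\mathscr C$. We need only the first order condition for a minimum, which is part of a theorem of Csiszár (1975).

LEMMA 1.1 (Csiszár). *Let $q$ be the $I$-projection of $s$ onto $\mathscr C$, and let $v\in\mathscr C$, $v\ll s$. Then $v\ll q$ and $\langle v-q,\ln(q/s)\rangle\ge0$.*

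PROOF. Let $q_\theta=q+\theta(v-q)$. For $0<\theta<1$, the derivative of $I(q_\theta\|s)$ is $\langle v-q,\ln(q_\theta/s)\rangle$. As $\theta\downarrow0$, this tends to $\langle v-q,\ln(q/s)\rangle$ if $v\ll q$, and to $-\infty$ otherwise. The limit cannot be negative, since the minimum is at $\theta=0$. ∎

Csiszár proved that cyclic projection onto finitely many linear sets leads to the $I$-projection onto their intersection, when that projection exists. Dykstra (1985) introduced the corrections needed for convex sets, and proved convergence under condition (2.5) below. His proof uses a product formula for the iterates and follows $t$ sequences of divergences, one for each set. One computation shows that these are monotone, and another that they are bounded. He then identifies the limit of a subsequence by passing to the limit in Csiszár's characterization, and returns to the divergences to treat the whole sequence.

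In Section 2 we follow a single function $F_n$ instead. The update rule says that $F_{n-1}-F_n$ is constant. Evaluating the constant at the current iterate gives monotonicity, and the same constancy gives optimality of the limit. The product formula, the $t$ sequences of divergences and the passage to the limit in a variational inequality are not needed. Zero probabilities are allowed, and nothing is used beyond (1.2) and Lemma 1.1.

The quantity $F_n$ is not new; our contribution is the shortened argument. It is implicit in Dykstra's computations, and corresponding identities occur in Boyle and Dykstra (1986) for Hilbert space and in Bauschke and Lewis (2000) for Bregman projections. It is also the duality gap when the procedure is viewed as coordinate ascent on a dual problem. For that view see Gaffke and Mathar (1989), Bhattacharya and Dykstra (1997), Bregman, Censor and Reich (1999) and Bhattacharya (2006). The theorem of Bauschke and Lewis needs no limiting condition, but it requires a strictly positive point in the intersection, and so does not contain Dykstra's theorem. We recover its $I$-projection case as Corollary 2.1.

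Dykstra conjectured that his condition always holds. Winkler (1990) states that no such condition is required, and Bhattacharya (2006) cites him to that effect. The example in Section 3 contradicts both the conjecture and this statement, which is why the condition is retained here. (We take Winkler's statement from his abstract and from Bhattacharya's account, and have not examined his proof.) The example plays no part in the proof of the theorem.

**2. The procedure.** Let $\mathscr E_1,\dots,\mathscr E_t$ be closed, convex sets of PDs with intersection $\mathscr E$, and let $r\ne0$ be a nonnegative vector. We assume that

$$\mathscr F=\{v\in\mathscr E:\ I(v\|r)<\infty\}$$

is not empty, and write $\pi(r)$ for the $I$-projection of $r$ onto $\mathscr E$. We number the steps consecutively and put $\mathscr E_{n+t}=\mathscr E_n$. The double subscript $m,i$ stands for $(m-1)t+i$, the $i$th step of cycle $m$.

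ALGORITHM (Dykstra). Put $p_n=s_n=r$ for $n\le0$. For $n\ge1$, with $0/0=1$, put

$$s_n=\frac{p_{n-1}}{p_{n-t}/s_{n-t}},\qquad p_n=\text{the $I$-projection of $s_n$ onto }\mathscr E_n.\tag{2.1}$$

We first dispose of zeros. By induction, each step is defined and

$$v\ll p_n\ll p_{n-1}\qquad\text{for all }v\in\mathscr F.\tag{2.2}$$

Indeed, the three measures defining $s_n$ are positive on the support of $p_{n-1}$. Hence $v\ll s_n$, so $p_n$ exists, and $v\ll p_n$ by Lemma 1.1. Off that support, $s_n(k)$ can be positive only if $p_{n-t}(k)=0<s_{n-t}(k)$, which requires $n>t$. Thus $p_n\ll s_n\ll s_{n-t}$. Lemma 1.1 at step $n-t$ then gives $p_n\ll p_{n-t}$, so such a point $k$ receives no mass.

Let $y_n=\ln(p_n/s_n)$ on the support of $p_n$. There, (2.1) reads

$$y_n-y_{n-t}=\ln(p_n/p_{n-1}).\tag{2.3}$$

For PDs $v\ll p_n$, put $g_n(v)=\langle v-p_n,y_n\rangle$. Then $g_n\equiv0$ for $n\le0$, while for $n\ge 1$ Lemma 1.1 gives

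$$g_n(v)\ge0\qquad\text{if }v\in\mathscr E_n.\tag{2.4}$$

THEOREM 2.1 (Dykstra). *Let the $\mathscr E_i$ be closed and convex, and let $\mathscr F$ be nonempty. Suppose that, along cycles $m_1<m_2<\cdots$, we have $p_{m_j,i}\to p$ for some $i$, and*

$$\liminf_j\ \sum_k\big(p_{m_j,i}(k)-p(k)\big)\ln\frac{p_{m_j,i}(k)}{s_{m_j,i}(k)}\ \ge\ 0\qquad\text{for every }i.\tag{2.5}$$

*Then $p_n\to p$ and $p=\pi(r)$.*

PROOF. For PDs $v\ll p_n$ define

$$F_n(v)=I(v\|p_n)+g_n(v)+g_{n-1}(v)+\cdots+g_{n-t+1}(v),$$

so that $F_0(v)=I(v\|r)$. By (2.3), the difference

$$F_{n-1}(v)-F_n(v)=\langle v,\ln(p_n/p_{n-1})\rangle+g_{n-t}(v)-g_n(v)$$

*does not depend on $v$.* We may therefore evaluate it at $v=p_n$, and (2.4) gives

$$F_{n-1}(v)-F_n(v)=I(p_n\|p_{n-1})+g_{n-t}(p_n)\ \ge\ I(p_n\|p_{n-1}).\tag{2.6}$$

For $v\in\mathscr F$ and $n\ge1$, (2.4) also gives $F_n(v)\ge I(v\|p_n)\ge0$. So $F_1(v),F_2(v),\dots$ decreases to a finite limit, and $p_n-p_{n-1}\to0$ by (2.6) and (1.2). Hence $p_{m_j,i}\to p$ for every $i$. Since the $\mathscr E_i$ are closed and $p_n\ll r$, we have $p\in\mathscr F$.

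Along $n=m_jt$, the first term of $F_n(p)$ tends to zero, and (2.5) says that each of the other terms has upper limit at most zero. By monotonicity, $F_n(p)\to0$ along the whole sequence. Thus $I(p\|p_n)\to0$, and $p_n\to p$. Finally, $F_0-F_n$ is constant on $\mathscr F$, so for every $v\in\mathscr F$,

$$I(v\|r)-I(p\|r)=F_n(v)-F_n(p)\ \ge\ -F_n(p)\ \to\ 0 .$$

Hence $p=\pi(r)$. ∎

Condition (2.5) is automatic when the constraints force no new zeros. The choice of subsequence in the next proof is the device of Boyle and Dykstra (1986).

COROLLARY 2.1 (Bauschke and Lewis). *If some $v\in\mathscr E$ has the same support as $r$, then $p_n\to\pi(r)$.*

PROOF. Restrict all vectors to that support. Since $I(v\|p_n)\le F_1(v)$, the entries of the $p_n$ are bounded away from zero. By (2.6) and (1.2), the numbers $d_n=\|p_n-p_{n-1}\|$ are square summable. Hence (2.3) gives $\|y_n\|=O(d_1+\cdots+d_n)=O(\sqrt n)$.

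The numbers $e_m=\max_i\|p_{m,t}-p_{m,i}\|$ are also square summable. We can therefore choose $m_j$ so that $\sqrt{m_j}\,e_{m_j}\to0$ and $p_{m_j,t}$ has a limit $p$, which must lie in $\mathscr F$. Summing (2.3) gives $\sum_iy_{m,i}=\ln(p_{m,t}/r)$. Thus, along $m=m_j$,

$$\sum_i g_{m,i}(p)=\langle p-p_{m,t},\ln(p_{m,t}/r)\rangle+\sum_i\langle p_{m,t}-p_{m,i},\,y_{m,i}\rangle\ \to\ 0.$$

The terms on the left are nonnegative, so each tends to zero and (2.5) holds. ∎

**3. An example.** We now show that (2.5) cannot be deleted from Theorem 2.1.

THEOREM 3.1. *On a set of eight points there are a strictly positive PD $r$ and two closed, convex sets of PDs with nonempty intersection for which the iterates (2.1) converge to a limit other than $\pi(r)$.*

PROOF. As is common in such constructions (see, e.g., Bolte and Pauwels, 2020), we prescribe the iterates and then fit the sets to them. We need not normalize $r$, since rescaling it only rescales each $s_n$.

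Given a positive vector $p_0=r$ and positive PDs $p_1,p_2,\dots$, define $y_n$ by (2.3), with $t=2$ and $y_{-1}=y_0=0$. Given another PD $v$, let $\mathscr E_1$ and $\mathscr E_2$ be the closed convex hulls of $\{v,p_1,p_3,\dots\}$ and $\{v,p_2,p_4,\dots\}$. Suppose that for all $n\ge1$,

$$\langle q-p_n,y_n\rangle\ge0\quad\text{for }q=v\text{ and for }q=p_{n'},\ n'\ge1,\ n'\equiv n\ (\mathrm{mod}\ 2).\tag{3.1}$$

The inequality then extends to all $q\in\mathscr E_n$. With $s_n=p_{n-1}e^{-y_{n-2}}=p_ne^{-y_n}$, we get

$$I(q\|s_n)-I(p_n\|s_n)=I(q\|p_n)+\langle q-p_n,y_n\rangle\ge0\qquad(q\in\mathscr E_n).$$

By induction, the algorithm produces exactly the $p_n$. It is thus enough to satisfy (3.1) with a sequence having the wrong limit.

*The sequence.* Write $P_m,Q_m,Y_m,Z_m$ for $p_{2m-1},p_{2m},y_{2m-1},y_{2m}$. The space has three "heavy" points $1,2,3$ and five "light" points $a_0,b_0,a_1,b_1,c$. Subscripts of $a$ and $b$ are read modulo 2. The two pairs $(a_0,b_0)$ and $(a_1,b_1)$ will take turns keeping the sum in (2.5), for $i=1$, near $-1$. Let $K$ be a large number. Constants implied by $O(\cdot)$ are independent of $K$ and of all indices.

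On the two pairs we prescribe the following values.

| $k$ | $P_m(k)$ | $Y_m(k)$ |
|---|---|---|
| $a_m$ | $2K^{-2m}$ | $-K^{2m}$ |
| $b_m$ | $K^{-4m}$ | $K^{4m}$ |
| $a_{m+1}$ | $\exp(-2K^{2m+2})$ | $-K^{2m+2}-K^{m+1}$ |
| $b_{m+1}$ | $\exp(-2K^{2m+2})$ | $K^{4m+4}-K^{m+1}$ |

To make these agree with (2.3), put $r=P_1e^{-Y_1}$ and $Q_m=P_{m+1}\exp(Y_m-Y_{m+1})$ at these four points. Substitution shows that $Q_m\le\exp(-K^m)$ at each of them. At $c$, put

$$P_m(c)=\exp(-K^{4m}),\qquad Q_m(c)=4^{-m}K^{-4m-2},\qquad r(c)=P_1(c).$$

For large $K$ and $n\ge1$, the total light mass $\lambda_n$ of $p_n$ is at most $K^{-n}$. At the heavy points, put

$$p_n(1)=\tfrac13(1-2^{-n}),\qquad p_n(2)=\tfrac13(1+2^{-n})-\lambda_n,\qquad p_n(3)=\tfrac13,$$

and choose $r$ there so that $(y_1(1),y_1(2),y_1(3))=(1,0,3)$. Then

$$p_n\to p=(\tfrac13,\tfrac13,\tfrac13,0,\dots,0),\qquad\text{and we take}\qquad v=(\tfrac12,\tfrac13,\tfrac16,0,\dots,0).$$

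We split each inner product into a heavy part $\langle\cdot,\cdot\rangle_H$ and a light part $\langle\cdot,\cdot\rangle_L$.

*The heavy part.* For large $K$, $p_n(1)$ increases to $1/3$ and $p_n(2)$ decreases to $1/3$. So (2.3) gives $0.4\le y_n(1)\le2$ and $-1\le y_n(2)\le0$. Also $y_n(3)$ is $3$ for odd $n$ and $0$ for even $n$. It follows that

$$\langle p_{n'}-p_n,y_n\rangle_H\ \ge\ \begin{cases}2^{-n}/10,&n'\ge n+2,\\ -2^{-n'},&1\le n'<n.\end{cases}\tag{3.2}$$

Letting $n'\to\infty$ and adding $\langle v-p,y_n\rangle=(y_n(1)-y_n(3))/6$, we obtain

$$\langle v-p_n,y_n\rangle_H\ \ge\ \begin{cases}2^{-n}/10,&n\text{ even},\\ -1/2,&n\text{ odd}.\end{cases}\tag{3.3}$$

*The light part.* Summing (2.3) at $c$ gives $Z_m(c)=K^{4m}(1+O(1/K))$ and $Y_m(c)=O(K^{4m})$. From the table and the relation $Z_m=\ln(P_{m+1}/r)-Y_{m+1}$, the other light entries of $Y_m$ and $Z_m$ are $O(K^{4m+8})$.

Apart from $P_\ell(a_\ell)$, $P_\ell(b_\ell)$ and $Q_\ell(c)$, every light mass of $P_\ell$ and $Q_\ell$ is at most $\exp(-K^\ell)$. In an inner product with $Y_m$ or $Z_m$, these small masses contribute $O(K^{4m+8}\exp(-K^\ell))=O(K^{4m-8\ell})$. Hence

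$$\langle Q_\ell,Z_m\rangle_L=4^{-\ell}K^{4(m-\ell)-2}\,(1+O(1/K)).\tag{3.4}$$

Next let $m'$ be whichever of $m$ and $m+1$ has the parity of $\ell$, and put $\kappa=K^{2(m'-\ell)}$. The points $a_\ell$ and $b_\ell$ contribute $\kappa^2-2\kappa+O(K^{-\ell}\sqrt\kappa)$ to $\langle P_\ell,Y_m\rangle$. Hence

$$\langle P_\ell,Y_m\rangle_L=(\kappa-1)^2-1+O\big(K^{-\ell}(1+\kappa^2)\big).\tag{3.5}$$

Here $\kappa=1$ if $\ell=m$, $\kappa\le1$ if $\ell>m$, and $\kappa\ge K^4$ if $\ell<m$.

*Conclusion.* For large $K$, (3.2)–(3.5) give the following lower bounds for the two parts of $\langle q-p_n,y_n\rangle$.

| $p_n$ | $q$ | heavy part | light part |
|---|---|---|---|
| $Q_m$ | $v$, or $Q_\ell$ with $\ell>m$ | $4^{-m}/10$ | $-2\cdot4^{-m}K^{-2}$ |
| $Q_m$ | $Q_\ell$ with $\ell<m$ | $-4^{-\ell}$ | $4^{-\ell}K^2/2$ |
| $P_m$ | $P_\ell$ with $\ell>m$ | $4^{-m}/5$ | $-O(K^{-m})$ |
| $P_m$ | $P_\ell$ with $\ell<m$ | $-1$ | $K^8/2$ |
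| $P_m$ | $v$ | $-1/2$ | $1-O(K^{-m})$ |

One sufficiently large $K$ makes every row sum positive for all $\ell$ and $m$. This proves (3.1), so the algorithm converges to $p$. But $v\in\mathscr E_1\cap\mathscr E_2$, and

$$\langle v-p,\ln(p/r)\rangle=\tfrac16(1+\ln2-3)<0 .$$

By Lemma 1.1, $p\ne\pi(r)$. ∎
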